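# Predicting extreme events in factor-adjusted models with fewer observations than variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations $n$ are needed to predict that one of $p$ heavy-tailed time series will next exceed a high level $u$. The data consist of pervasive autoregressive factors and a short-memory idiosyncratic linear process, such as a stable vector autoregression (VAR), and no sparsity is assumed. The shocks are independent, share a known tail index $\alpha\in(2,4)$, and have pairwise distinguishable impact vectors. Our benchmark is an oracle who knows the model and every past shock. For $u$ above a power of $\log p$, we show that its error probability can be matched to within $o(u^{-\alpha})$, uniformly over this class, if and only if $n(u\wedge n^{1/\alpha})^{4-\alpha}\gg p$, up to logarithmic factors. Events beyond the range of the sample thus require about $p^{\alpha/4}$ observations, whereas forecasting ordinary values can require order $p$. For $u$ above about $p^{1/4}$, the bound is attained in polynomial time. At lower levels our procedure is an exhaustive search.

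**Keywords:** Extreme events, heavy tail, high-dimensional time series, factor modelling, minimax sample size

## 1 Introduction

Large panels of time series are often forecast by extracting a few factors and fitting a VAR to what remains (Krampe and Margaritella, 2021; Barigozzi, Cho and Owens, 2024). With more series than observations, the VAR is taken to be sparse (Basu and Michailidis, 2015). Some restriction of this kind is needed, since a dense forecasting equation cannot in general be learnt from $n\ll p$ observations.

Heavy tails are usually treated as a further obstacle. Liu and Zhang (2021) and Wang and Tsay (2023) truncate the data before estimating a sparse VAR. Dijk and Cho (2025) extend this approach to factor-adjusted models with fewer than four moments. They point out that their method does not aim to forecast the extremes themselves. They leave open what extreme observations can contribute to predicting extreme events.

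Optimal prediction of extremes has been studied for heavy-tailed time series by Verma, Stoev and Chen (2024), and as a classification problem by Jalalzai, Clémençon and Sabourin (2018). Closest to our setting, Bobbia and Stoev (2026) show that an oracle attains asymptotically perfect precision in a heavy-tailed linear factor model with non-proportional columns. The reason is that an extreme observation points in the direction of the single shock that caused it. To our knowledge, this literature does not determine how many observations are needed to match the oracle as the dimension grows.

We answer that question for a dense factor-adjusted model driven by independent, pairwise distinguishable shocks of tail index $\alpha\in(2,4)$. The answer depends on the effective sample size

$$
n_u=n\,(u\wedge n^{1/\alpha})^{4-\alpha}. \tag{1}
$$

The oracle can be matched when $u$ and $n_u/p$ exceed a power of $\log p$ (Theorem 1). It cannot be matched uniformly when $n_u/p\to0$ (Theorem 2). Rarer events are therefore easier to predict. The rarest need about $p^{\alpha/4}$ observations, which approaches $\sqrt p$ as $\alpha\downarrow2$. Up to constants, $n_u/n$ is the fourth moment of a shock truncated at $u\wedge n^{1/\alpha}$, and the gain disappears when $\alpha>4$.

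The mechanism is as follows. The inner product of two ordinary factor-adjusted observations is of order $\sqrt p$. If the same shock takes a value of size $x$ on both dates, it adds about $x^2$. Each shock reaches size $n^{1/\alpha}$ within the sample, so its recurrences can be recognised once $n^{2/\alpha}\gg\sqrt p$. This happens long before its impact vector can be estimated in Euclidean norm.

We draw on several earlier ideas. Forecasting from a similar past date is the method of analogues of Lorenz (1969). Detecting a shared component through inner products appears in dictionary learning (Arora, Ge and Moitra, 2014). For lower levels we use sample compression (Littlestone and Warmuth, 1986). The lower bound builds on second-moment calculations for spiked models (Perry et al., 2018).

Section 2 gives the model, Section 3 the procedures and Section 4 the results. All proofs are in the Appendix.

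**Notations.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry and $\|\cdot\|$ for the spectral norm. The coordinate vectors are $e_j$, and $x\wedge y=\min(x,y)$. Positive constants $c,C$ depend only on the parameters $(\alpha,M,\rho,r)$ below and may change between lines.

## 2 Factor-adjusted model

We observe $X_1,\dots,X_n\in\mathbb R^p$ from the stationary model

$$
X_t=\Lambda F_t+\xi_t,\qquad F_t=DF_{t-1}+B_Fv_t^F,\qquad \xi_t=\sum_{l\ge0}\Psi_lv_{t-l}. \tag{2}
$$

Here $F_t,v_t^F\in\mathbb R^r$ with $r\ge0$ fixed. The dimension of $v_t$ may differ from $p$. We call the coordinates of $v_t$ and $v_t^F$ *shocks*, and write $P$ for the orthogonal projector onto the column space of $\Lambda$. Fix $\alpha\in(2,4)$, $M\ge1$ and $\rho\in(0,1)$.

**Assumption 1.** The shocks are centred and mutually independent, with laws that do not depend on $t$. Each shock $v$ satisfies, for $M\le x<y\le\infty$,

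$$
\mathbb P(|v|>x)\ge x^{-\alpha}/M,\qquad \mathbb P(x<|v|\le y)\le M(x^{-\alpha}-y^{-\alpha}).
$$

Student $t_\alpha$ and centred Pareto laws qualify. The laws may be skewed and may differ across shocks.

**Assumption 2.**

(i) $\|\Psi_l\|\le M\rho^l$ and $\|D^l\|\le M\rho^l$ for all $l\ge0$, and $\|B_F\|\le M$.

(ii) $\mathrm{Cov}(F_t)=I$, $|\Lambda|_\infty\le M$ and $\Lambda^\top\Lambda\succeq pI/M$.

**Assumption 3.** $|(I-P)\Psi_0x|\ge|x|/M$ for every $x$ with at most two non-zero entries.

Assumption 3 says that, after factor adjustment, each shock has a non-negligible impact and no two impacts are nearly parallel.

The model includes VARs of any order with innovations $Bv_t$ and uniformly geometrically decaying impulse responses. Both $B$ and the coefficient matrices may be dense. If $r=0$, Assumption 3 holds for every well-conditioned square $B$. For any $r$ and large $p$, it holds when $B$ is a well-conditioned positive definite matrix, as in the simulation design of Dijk and Cho (2025). Indeed, $|Px|\le C|x|/\sqrt p$ for the vectors $x$ concerned, so $x^\top(I-P)Bx\ge c|x|^2$.

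Fix a series $i$ and a level $u$, and let $X^*$ be an independent copy of the process. An *alarm* $\phi\in\{0,1\}$ is a possibly randomised function of the sample and of $X^*_{-n+1},\dots,X^*_0$. Let $\mathbb P_*$ denote probability given the sample and any randomisation used in training. Define

$$
\mathrm{Risk}(\phi)=\mathbb P_*\big(\phi\ne\mathbb I\{X^*_{i1}>u\}\big),\qquad
\mathrm{Reg}(\phi)=u^\alpha\{\mathrm{Risk}(\phi)-\mathrm{Risk}^o\}.
$$

Here $\mathrm{Risk}^o$ is the smallest risk of an oracle who knows the model and all shocks of $X^*$ up to time $0$. The event has probability $O(u^{-\alpha})$, which explains the scaling of the regret. We write $\mu$ for the oracle's conditional mean of $X^*_{i1}$.

**Remark 2.1.** Compared with Dijk and Cho (2025), we assume more about the shocks and the factors. We assume less about the idiosyncratic dynamics, which need be neither sparse nor autoregressive. The best forecast from the observed series need not be linear.

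## 3 Methodology

The procedures use tolerances $\delta\gg\delta_1\gg\delta_2\gg\cdots$, a large number $\Theta$, a level $\tau$ slightly above $p^{1/4}$, and integers $L,R,J,N$. Their values are given in Section 3.4.

### 3.1 Factor adjustment

Take $3N$ dates spaced $2L+2$ apart and split them into archives $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $N$. For each date, record the window $W_t=(X_t^\top,\dots,X_{t-L}^\top)^\top$ and the next vector $X_{t+1}$. Put $Y_t=X_{i,t+1}$, and let $W^*$ be the window of $X^*$ at time $0$.

Add an independent uniform variable on $[-p^{-2},p^{-2}]$ to every recorded entry, including those of $W^*$. This jitter serves only to let us treat the dates as independent.

Let $\widehat E$ hold the leading $r$ eigenvectors of

$$
\sum_{t\in\mathcal I_0}X_tX_t^\top\,\mathbb I\{|X_t|\le\sqrt p/\delta\},
$$

and set $\widehat P=\widehat E\widehat E^\top$. Regress $Y_t$ on $\widehat F_t=p^{-1/2}\widehat E^\top X_t$ over $\mathcal I_1$ by least squares. Let $\widehat\mu^\chi$ be the fitted value at $X_0^*$, or zero if $r=0$.

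Let $Z_t$ and $Z^*$ be the windows after applying $I-\widehat P$ to each block. Call a window *$x$-moderate* if $|W|\le\Theta(\sqrt p+x)$. Both procedures take the form

$$
\widehat\mu=\widehat\mu^\chi+\widehat\mu^\xi,\qquad \widehat\phi=\mathbb I\{\widehat\mu>u\},
$$

and both set $\widehat\mu^\xi=0$ unless the current window is $u$-moderate.

### 3.2 Forecasting by analogues

Suppose that $u\ge\tau$. Retain the dates of $\mathcal I_1\cup\mathcal I_2$ with $|W_t|+|X_{t+1}|\le\Theta\sqrt p$.

1. **Past extremes.** Let $S_1$ be the retained $t\in\mathcal I_1$ with $|Y_t|>\delta_2\tau/2$.
2. **Reference dates.** Let $S_2$ be the retained $s\in\mathcal I_2$ such that $|\langle Z_s,Z_t\rangle|>\delta_3\tau^2/2$ for more than $R$ dates $t\in S_1$.
3. **Analogues.** Let $S_0$ be the $t\in S_1$ with $|Y_t|>\delta_1\tau/2$ and $|\langle Z_t,Z_s\rangle|>\delta_2\tau^2$ for some $s\in S_2$.
4. **Matching.** Call $(t,\kappa)\in S_0\times\mathbb R$ a match if
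$$
|\langle Z^*-\kappa Z_t,Z_s\rangle|\le u\tau/\Theta\quad\text{for all but at most $R$ dates }s\in S_2. \tag{3}
$$
Set $\widehat\mu^\xi=\kappa Y_t$ for any match, and $\widehat\mu^\xi=0$ if there is none.

The reference dates include shocks that resemble those behind past extremes but do not affect series $i$. These prevent false alarms. For each $t$ and $s$, condition (3) restricts $\kappa$ to an interval, so the procedure runs in polynomial time.

### 3.3 Lower levels

When $u<\tau$, single inner products are too noisy and dates must be averaged. Let $\mathcal G=p^{-6}\mathbb Z\cap[-p,p]$. Let $\mathcal W$ consist of the vectors $\sum_{t\in\mathcal I_1}c_tZ_t$ with all $c_t\in\mathcal G$ and at most $J$ of them non-zero.

A *candidate* consists of at most $\delta_3^{-3}$ lists $(w_{j1},\dots,w_{j,2R+1})$ from $\mathcal W$, each with a number $\beta_j\in\mathcal G$. Its forecast is

$$
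\widehat\mu^\xi=\beta_{\hat\jmath}\,g_{\hat\jmath}(Z^*),\qquad g_j(z)=\operatorname*{median}_a\,\langle z,w_{ja}\rangle,\qquad \hat\jmath=\arg\max_j|g_j(Z^*)|.
$$

We select the candidate whose alarm makes the fewest errors on $\mathcal I_2$.

### 3.4 Tuning parameter selection

Given an accuracy $\delta$, put $\gamma=100/(\alpha-2)>50$, $\delta_0=\delta$ and $\delta_{j+1}=\delta_j^\gamma$. Set

$$
\Theta=\delta_6^{-1},\quad \eta=\delta_7,\quad \tau=\frac{p^{1/4}}\eta,\quad R=\lceil\delta^{-2}\rceil,\quad L=\Big\lceil\frac{10\log p}{\log(1/\rho)}\Big\rceil .
$$

In Section 3.2, take $N=\lceil\tau^\alpha\delta^{-3}\rceil$. In Section 3.3, take $J=\lceil(\tau/u)^4\rceil$ and $N=\lceil\Theta Ju^\alpha\rceil$. These choices require $\alpha$, $\rho$ and $r$. They are made for short proofs and are far too conservative for numerical use.

## 4 Theoretical results

The constants $c_0,C_0,p_0>0$ depend only on $(\alpha,M,\rho,r)$. In the next three statements, Assumptions 1–3 hold, $p\ge p_0$ and $p^{-c_0}\le\delta\le1/\log p$.

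**Proposition 1.** *Let $u\ge\tau$ and $n\ge p^{\alpha/4}\delta^{-C_0}$. With probability at least $1-C\delta$, the procedure of Section 3.2 satisfies*

$$
\mathbb P_*(|\widehat\mu-\mu|>C\delta u)\le C\delta u^{-\alpha} \tag{4}
$$

*and $\mathrm{Reg}(\widehat\phi)\le C\delta$.*

There is no upper limit on $u$, so the event may be far larger than anything in the sample.

**Proposition 2.** *Let $1/\eta\le u<\tau$ and $n\ge pu^{\alpha-4}\delta^{-C_0}$. With probability at least $1-C\delta$, the procedure of Section 3.3 satisfies $\mathrm{Reg}(\widehat\phi)\le C\delta$.*

Since $n_u=nu^{4-\alpha}\wedge n^{4/\alpha}$, and we may take $C_0\ge\gamma^7$, the two propositions give the following.

**Theorem 1.** *If $u\ge\delta^{-C_0}$ and $n_u\ge p\delta^{-2C_0}$, then $\mathbb P\{\mathrm{Reg}(\widehat\phi)>C\delta\}\le C\delta$.*

With $\delta=1/\log p$, the regret vanishes as soon as $u$ and $n_u/p$ exceed a fixed power of $\log p$. The converse needs no logarithmic factor.

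**Theorem 2.** *Let $M$ be large enough in terms of $(\alpha,\rho,r)$. If $u\to\infty$ and $n_u/p\to0$, then*

$$
\liminf\ \inf_\phi\ \sup\ \mathbb P\{\mathrm{Reg}(\phi)\ge c\}\ge1/4,
$$

*where the supremum is over the models satisfying Assumptions 1–3.*

**Remark 4.1.** For $r=0$, the hard instances are one-dependent VAR(1) processes with white noise innovations, as in Dijk and Cho (2025). Their transition matrix is known and has a single non-zero entry. A forecaster who knew their full law, but saw only the data, would have vanishing regret. The obstacle is therefore one of learning, and knowledge of the VAR coefficients does not remove it.

**Remark 4.2.** Some models in our class have $\mathrm{Risk}^o=0$, although their ordinary values cannot be forecast at all from $n=o(p)$ observations. More precisely, under a prior on these models, $X^*_{i1}$ is asymptotically independent of everything observed (Section A.3). Under the conditions of Theorem 1, its exceedances are nevertheless predicted with an error probability negligible relative to their own probability.

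**Remark 4.3.** For $\alpha>4$, the conclusion of Theorem 2 holds whenever $n=o(p)$, however fast $u$ grows. Infinite kurtosis is thus essential. For $u\le n^{1/\alpha}$, the boundary $n_u\asymp p$ has the form of the spiked covariance threshold of Baik, Ben Arous and Péché (2005), applied to $nu^{-\alpha}$ exceedances carrying a spike of size $u^2$.

## 5 Conclusions

Under Assumptions 1–3, we have determined, up to logarithmic factors, the sample size needed to predict extremes as well as an oracle. It decreases as the event becomes rarer, until it reaches $p^{\alpha/4}$. The information comes from the large observations that tail-robust estimators truncate.

Two questions remain open. We do not know whether the boundary can be reached in polynomial time for $u\ll p^{1/4}$. Also, Theorem 1 covers VARs with independent innovations $Bv_t$, but our hard instances have innovations that are only uncorrelated over time. We have not shown that the boundary is sharp within that subclass.

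## A Proofs

We first fix notation for the upper bounds. Take $c_0$ small enough that $\eta\ge p^{-1/8}$. Then $\tau\le p^{3/8}$ and $\sqrt p\le N\le p^2$. For large $p_0$, any fixed constant is at most $1/\delta$. For large $C_0$, the archives fit within the sample.

**Independence of the dates.** For each date $t$, replace the shocks before time $t-2L$ by fresh copies. The dates become i.i.d. The expected total absolute change in their entries is at most $CNp\rho^L\le p^{-4}$. After jittering, the two joint laws therefore differ by at most $p^{-2}$ in total variation. We work with the i.i.d. version.

**Shocks relative to a date.** Index the idiosyncratic shocks by $k=(j,l)$, with lag $l\ge-1$, and write $v_{kt}=v_{j,t-l}$. Call $k$ *past* if $l\ge0$. Define vectors $\psi_k$ and numbers $b_k$ through

$$
Z_t^0=\big((I-P)\xi_{t-a}\big)_{a=0}^L=\sum_k\psi_kv_{kt},\qquad Y_t^0=e_i^\top(I-P)\xi_{t+1}=\sum_kb_kv_{kt}.
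$$

Put $G_{km}=\langle\psi_k,\psi_m\rangle$. For the current date we drop the subscript $t$ and the star, and set $\mu^0=\sum_{k\text{ past}}b_kv_k$.

We have $\psi_k=0$ at lag $-1$. By Assumption 2, $\|G\|+|b|\le C$, $|b_k|\le C\rho^l$ and $|G_{km}|\le C\rho^{|l-l'|}$, where $l,l'$ are the lags of $k,m$. For distinct $k,m$ with lags in $[0,L]$,

$$
|x\psi_k+y\psi_m|\ge c(|x|+|y|). \tag{A.1}
$$

If $l=l'$, this is Assumption 3 applied to block $l$. If $l>l'$, block $l$ has norm at least $c|x|$, and block $l'$ has norm at least $c|y|-C|x|$.

Define

$$
K_a=\{k:|b_k|\ge\delta_a\},\qquad \mathcal N_a=\{m:|G_{km}|\ge\delta_{a+1}\text{ for some }k\in K_a\},\qquad K=K_3\cup\mathcal N_3.
$$

Then $\#K_a\le C\delta_a^{-2}$, $\#\mathcal N_2\le\delta_3^{-3}$ and $\#K\le\delta_4^{-3}$. By geometric decay, every member of $K$ has lag at most $L$. The set $\mathcal N_2\subset K$ consists of past shocks and contains every past member of $K_2$.

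**Error of the factor adjustment.** We have $Z_t=Z_t^0+f_t+\epsilon_t$. The jitter term satisfies $|\epsilon_t|\le1/p$, and $f_t$ is $P-\widehat P$ applied to each block of $W_t$. All $f_t$ lie in one subspace of dimension at most $2r(L+1)$, whose projector we call $\Pi$.

We condition on $\mathcal I_0$ and suppose that the bound of Lemma A.2(i) holds. For $x\ge u\wedge\tau$, an $x$-moderate window then has $|f|\le\Theta^2\eta x$. Call it *$x$-regular* if also $|\Pi Z^0|\le\Theta x$. Applying Lemma A.1(i) to an orthonormal basis of the subspace gives

$$
\mathbb P(|\Pi Z^0|>\Theta x)\le CL^3(\Theta x)^{-\alpha}. \tag{A.2}
$$

For an $x$-regular and an $x'$-regular window, expanding the inner product gives

$$
|\langle Z,Z'\rangle-\langle Z^0,Z'^0\rangle|\le4\Theta^3\eta xx'. \tag{A.3}
$$

### A.1 Proof of Proposition 1

**Step 1: dates with a large shock.** Say that $t\in\mathcal I_1\cup\mathcal I_2$ is *marked* by $k\in K$ if $|v_{kt}|>\delta_5\tau$. The expected number of marks is at most $CN\delta_4^{-3}(\delta_5\tau)^{-\alpha}\le\delta_5^{-5}$. With probability at least $1-C\delta$, the following hold.

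(a) Each marked date has a unique mark $k_t$ and is retained. Its size $x_t=v_{k_tt}$ satisfies $|x_t|\le\tau/\delta_5$, and $|x_t|\le\tau/\delta_3^2$ if $k_t\in K_3$. With $U_t=Z_t^0-x_t\psi_{k_t}$,

$$
\max\Big\{|Y_t^0-b_{k_t}x_t|,\ |\Pi U_t|,\ \max_{j\in K}|\langle U_t,\psi_j\rangle|\Big\}\le\Theta.
$$

(b) $|\langle U_t,U_s\rangle|\le\Theta\sqrt p$ for all marked $t\in\mathcal I_1$ and $s\in\mathcal I_2$.

(c) In each of the two archives, every $k\in K$ has $|v_{kt}|>\tau$ on at least $2R+1$ dates.

The size bounds in (a) fail with probability at most $C\delta^{-3}(\delta_4^{-3}\delta_5^\alpha+\delta_3^{2\alpha-2})$. The remaining claims in (a) concern the other shocks of a marked date, which are independent of the mark. Their contribution to $(W_t,X_{t+1})$ has mean square at most $CpL$. By Chebyshev's inequality, the expected number of violations is at most $C\delta_5^{-5}(\#K+L)\Theta^{-2}\le\delta$.

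For (b), the inner product has conditional second moment at most $CpL$. The expected number of violations is thus at most $C\delta_5^{-10}L\Theta^{-2}\le\delta$. For (c), apply Chernoff's bound to binomial variables with mean at least $\delta^{-3}/M$.

Marked dates are $\tau$-regular, and $\sqrt p=\eta^2\tau^2$. Hence (a), (b) and (A.3) give, for marked $t\in\mathcal I_1$ and $s\in\mathcal I_2$,

$$
|\langle Z_t,Z_s\rangle-x_tx_sG_{k_tk_s}|\le\Theta^4\eta\tau^2. \tag{A.4}
$$

Also, $|Pe_i|\le C/\sqrt p$, so $|Y_t-Y_t^0|\le C\Theta$ on every retained date.

**Step 2: the selected dates.** By Lemma A.1(ii), with probability at least $1-C\delta$,

$$
\Big|\sum_{k\notin K_{a+1}}b_kv_{kt}\Big|\le\frac{\delta_a\tau}8,\qquad \Big|\sum_{m\notin\mathcal N_3}G_{jm}v_{ms}\Big|\le\frac{\delta_3^3\tau}8 \tag{A.5}
$$

for all $a\in\{1,2\}$, $t\in\mathcal I_1$, $j\in K_3$ and $s\in\mathcal I_2$. Shocks in $K$ below the marking level contribute at most $C\delta_4^{-3}\delta_5\tau$ to the corresponding full sums. So every date of $S_1$ has a mark in $K_3$, and every date of $S_0$ has a mark in $K_2$.

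Apply Lemma A.4 with $x=\tau$ to each date of $\mathcal I_2$. The total failure probability is at most $N\tau^{-\alpha}/\Theta\le\delta$. Each $s\in S_2$ then has some $t\in S_1$ with $|x_t\langle Z_s^0,\psi_{k_t}\rangle|\ge\delta_3\tau^2/4$. By (a), $|\langle Z_s^0,\psi_{k_t}\rangle|\ge\delta_3^3\tau/4$, and (A.5) forces $s$ to be marked.

Conversely, let $m\in\mathcal N_2$, and let $s\in\mathcal I_2$ have $|v_{ms}|>\tau$. Choose $k\in K_2$ with $|G_{km}|\ge\delta_3$. The dates of $\mathcal I_1$ given by (c) for $k$ lie in $S_1$, so $s\in S_2$ by (A.4). We have shown:

(d) Every date of $S_2$ is marked. For each $m\in\mathcal N_2$, at least $2R+1$ dates of $S_2$ have mark $m$ and $|x_s|>\tau$.

Combining (d), (A.4) and the definition of $S_0$ gives:

(e) Every date of $S_0$ is marked by a past member of $K_2$. Every past member of $K_1$ marks some $t\in S_0$ with $|x_t|>\tau$.

**Step 3: consequences of a match.** Apply Lemma A.4 to the current date with $x=u$, and then Markov's inequality. For all samples outside a set of probability $C\delta$, the following holds outside an event of $\mathbb P_*$-probability $\delta u^{-\alpha}$. If the current window is $u$-moderate, then

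$$
|\langle Z,Z_s\rangle-x_s\langle Z^0,\psi_{k_s}\rangle|\le\Theta^5\eta u\tau\quad\text{for all but at most $R$ dates }s\in S_2. \tag{A.6}
$$

Suppose that the window is $u$-moderate and that $(t,\kappa)$ is a match. Put $k=k_t$ and $x=\kappa x_t$, so that $|\kappa|\le|x|/(\delta_5\tau)$. For each $j\in\mathcal N_2$, (d) provides a date with mark $j$ and $|x_s|>\tau$ at which both (3) and (A.6) hold. Together with (A.4), this yields

$$
|\langle Z^0-x\psi_k,\psi_j\rangle|\le2(u+|x|)/\Theta\qquad\text{for all }j\in\mathcal N_2. \tag{A.7}
$$

By (a), we also have $|\kappa Y_t-b_kx|\le|x|/\Theta$.

**Step 4: the forecast.** Consider the two cases of Lemma A.3.

In case (Q), taking $j=k$ in (A.7) gives $|x|\le C\delta u$ for any match that is used. So $|\widehat\mu^\xi|\le C\delta u$, while $|\mu^0|\le\delta u$.

In case (S), with large shock $m$, any match satisfies

$$
|\langle v_m\psi_m-x\psi_k,\psi_j\rangle|\le3(u+|x|)/\Theta\qquad\text{for }j\in\{k,m\}.
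$$

If $k\ne m$, then (A.1) gives $|v_m|+|x|\le C(u+|x|)/\Theta$, which contradicts $|v_m|>\delta_4u$. Hence $k=m$ and $|x-v_m|\le Cu/(\delta_4\Theta)$. It follows that $|\kappa Y_t-\mu^0|\le C\delta u$.

It remains to treat case (S) without a match. If $m\in K_1$, take the date $t$ given by (e) and $\kappa=v_m/x_t$. Wherever (A.6) holds, the left side of (3) is at most $3\Theta^5\eta u\tau\le u\tau/\Theta$, so this is a match. Thus $m\notin K_1$, and $|\mu^0|\le\delta u+\Theta$. The forecast zero is then within $C\delta u$ of $\mu^0$.

Combining these cases with Lemma A.2(ii) proves (4).

**Step 5: the regret.** The variable $X^*_{i1}-\mu$ is independent of the past shocks and has a median $m_0$ with $|m_0|\le C$. So $\mathbb I\{\mu>u-m_0\}$ attains $\mathrm{Risk}^o$. This rule differs from $\widehat\phi$ only if $|\widehat\mu-\mu|>C\delta u$ or $|\mu-u|\le2C\delta u$. Hence (4) and Lemma A.1(iii) give $\mathrm{Reg}(\widehat\phi)\le C\delta$. ∎

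#### A.1.1 Preliminary results for Proposition 1

Lemmas A.1–A.3 hold under the conditions of either proposition.

**Lemma A.1.** *Let $H=\sum_ka_kv_k$ be a linear form in distinct shocks.*

*(i) $\mathbb P(|H|>x)\le C(|a|/x)^\alpha$ for all $x>0$.*

*(ii) If $|a|\le C$, $|a|_\infty\le\delta_{j+1}$ with $j\le3$, and $x\ge\Theta$, then $\mathbb P(|H|>x)\le C\delta_j^{100}x^{-\alpha}$.*

*(iii) If $|a|\le C$, then $\mathbb P(|H-u|\le C\delta u)\le C'\delta u^{-\alpha}$.*

*Proof.* Let $H_k$ be independent and centred, with total variance at most $V$. The Bennett bound underlying the inequality of Fuk and Nagaev (1971) states that

$$
\mathbb P\Big(\Big|\sum H_k\Big|>x,\ \max_k|H_k|\le y\Big)\le2\{eV/(xy)\}^{x/y}.
$$

Taking $y=x/4$ gives

$$
\mathbb P(|H|>x)\le Cx^{-\alpha}\sum_k|a_k|^\alpha+C(|a|/x)^8.
$$

This proves (i). It also proves (ii), since $\delta_{j+1}^{\alpha-2}=\delta_j^{100}$.

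On the event in (iii), one of three things happens.

- All $|a_kv_k|\le u/8$ while $|H|>u/2$. This has probability at most $Cu^{-8}$.
- Some $k$ has $|a_kv_k|>u/8$ and $|H-a_kv_k|>\delta u$. By independence, this has probability at most $Cu^{-\alpha}(\delta u)^{-2}$.
- Some $k$ has $|a_kv_k-u|\le(C+1)\delta u$. By Assumption 1, this has probability at most $C'\delta u^{-\alpha}$.

Since $u\ge1/\eta$, the sum is $O(\delta u^{-\alpha})$. ∎

**Lemma A.2.** *With probability at least $1-C\delta$:*

*(i) $\|\widehat P-P\|(\sqrt p+x)\le\delta^{-3}\eta x$ for all $x\ge u\wedge\tau$;*

*(ii) $\mathbb P_*(|\mu-\mu^0-\widehat\mu^\chi|>\delta u)\le C\delta u^{-\alpha}$.*

*Proof.* Both claims are trivial if $r=0$. Otherwise, let the columns of $\mathbb X$ be the observations used to compute $\widehat E$.

For independent positive semi-definite $p\times p$ matrices $Q_t$ of norm at most $B$, Tropp (2015, Theorem 5.1.1) gives $\mathbb E\|\sum Q_t\|\le2\|\sum\mathbb EQ_t\|+B\log p$. Hence $\mathbb E\|(I-P)\mathbb X\|^2\le C(N+p\delta^{-3})$.

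On the range of $P$, the vector $p^{-1/2}PX_t$ has covariance at least $I/M$ and a bounded moment of order above two. An observation is excluded with probability at most $C\delta^2$. So the second moment matrix of the truncated vector is at least $I/(2M)$. The truncated vector has norm at most $1/\delta$. By Chebyshev's inequality, the $r$th singular value of $P\mathbb X$ is at least $c\sqrt{Np}$ with probability at least $1-\delta$.

The optimality of $\widehat P$ gives $\|(I-\widehat P)\mathbb X\|\le\|(I-P)\mathbb X\|$, so $\|(I-\widehat P)P\mathbb X\|\le2\|(I-P)\mathbb X\|$. By Markov's inequality, with probability at least $1-C\delta$,

$$
\|\widehat P-P\|\le C\delta^{-2}(N\wedge p)^{-1/2}.
$$

With $x_0=u\wedge\tau$, we have $N\ge\tau^4x_0^{-2}$ and $1/\eta\le x_0\le\sqrt p$. This gives (i).

For (ii), condition on $\mathcal I_0$. The matrix $H_0=p^{-1/2}\widehat E^\top\Lambda$ and its inverse are bounded. Writing $\lambda_i^\top$ for row $i$ of $\Lambda$,

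$$
\mathbb E\widehat F_t\widehat F_t^\top=H_0H_0^\top+O(p^{-1}),\qquad \mathbb E\widehat F_tY_t=H_0D^\top\lambda_i+O(p^{-1/2}).
$$

These products have bounded moments of order $s=(2+\alpha)/4\in(1,2)$. For independent centred terms, $\mathbb E|\sum H_t|^s\le2\sum\mathbb E|H_t|^s$ (von Bahr and Esseen, 1965). So, with probability at least $1-C\delta$, the sample moments are accurate to $N^{1/s-1}/\delta$. This is at most $\delta^2$ if $c_0$ is small.

The regression coefficient $\widehat c$ then satisfies $|H_0^\top\widehat c-D^\top\lambda_i|\le C\delta^2$. Apart from jitter, $\mu-\mu^0-\widehat\mu^\chi$ is therefore a linear form in the shocks with coefficient norm at most $C\delta^2$. Apply Lemma A.1(i). ∎

**Lemma A.3.** *Outside an event of probability $C\delta u^{-\alpha}$, the current date satisfies one of the following.*

*(Q) $|\mu^0|\le\delta u$, and $|\langle Z^0,\psi_k\rangle|\le\delta u$ for all $k\in K_2$.*

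*(S) The window is $u$-moderate, and some $m\in\mathcal N_2$ has $\delta_4u<|v_m|\le u/\delta_4$ and*

$$
|\mu^0-b_mv_m|\le\Theta,\qquad \max_{j\in K}|\langle Z^0-v_m\psi_m,\psi_j\rangle|\le\Theta.
$$

*Moreover, either $m\in K_1$ or $|b_mv_m|\le\delta u$.*

*Proof.* If $|v_m|\le\delta_4u$ for all $m\in\mathcal N_2$, these shocks contribute at most $\delta u/2$ to each form in (Q). The other coefficients are below $\delta_2$ in $\mu^0$, and below $\delta_3$ in the remaining forms. By Lemma A.1(ii), the probability that this case occurs and (Q) fails is at most $C(\delta_1^{100}+\delta_2^{98})(\delta u)^{-\alpha}$.

Next, $\sum_{m\in\mathcal N_2}\mathbb P(|v_m|>\delta_4u)\le\delta_4^{-5}u^{-\alpha}$. The remainders in (S) are independent of $v_m$, as is the rest of the window. The probability that a remainder exceeds $\Theta$, or that the rest of the window has norm above $\Theta\sqrt p$, is at most $C(\#K+L)\Theta^{-2}$. Finally,

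$$
\sum_{m\in\mathcal N_2}\mathbb P(|v_m|>u/\delta_4)+\sum_{m\notin K_1}\mathbb P(|b_mv_m|>\delta u)\le C(\delta_3^{-3}\delta_4^\alpha+\delta^{100-\alpha})u^{-\alpha}.
$$

Adding the exceptional probabilities completes the proof. ∎

**Lemma A.4.** *Let $x\ge\tau$, and let $W$ be a window independent of the archive $\mathcal I\in\{\mathcal I_1,\mathcal I_2\}$. With probability at most $x^{-\alpha}/\Theta$, property (a) holds on $\mathcal I$, the window is $x$-moderate, and more than $R$ marked dates $s\in\mathcal I$ satisfy*

$$
|\langle Z,Z_s\rangle-x_s\langle Z^0,\psi_{k_s}\rangle|>\Theta^5\eta x\tau.
$$

*Proof.* By (A.2), we may suppose that the window is $x$-regular. Put $y=\Theta(\sqrt p+x)$, so that $|Z^0|\le2y$. We have $\eta x\tau\ge\max(\sqrt p,x)$. By (A.3), each date counted in the lemma has $|\langle Z^0,U_s\rangle|>\Theta^4y/4$.

Condition on $W$. For a fixed pair $(s,k)$, the vector $Z_s^0-v_{ks}\psi_k$ is independent of $v_{ks}$ and has covariance at most $CI$. Take a union bound over $R+1$ pairs with distinct dates. The conditional probability is at most

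$$
\big(C\delta_5^{-5}\Theta^{-8}|Z^0|^2/y^2\big)^{R+1}\le e^{-R}\big(|Z^0|/(2y)\big)^4.
$$

Lemma A.1(i), applied to each coordinate, gives $\mathbb P(|Z^0|>z)\le C(pL)^3z^{-\alpha}$. Since $\alpha<4$, the expectation of the last bound over $\{|Z^0|\le2y\}$ is at most $Ce^{-R}(pL)^3y^{-\alpha}$. The claim follows from $R\ge\log^2p$. ∎

### A.2 Proof of Proposition 2

We exhibit one good candidate, and then show that the selected candidate is almost as good.

**Step 1: construction.** Fix $m\in\mathcal N_2$ and put $\bar\psi_m=\psi_m/|\psi_m|$. The number of $t\in\mathcal I_1$ with $|v_{mt}|>u$ has mean at least $\Theta J/M$. With probability at least $1-\delta$, it is at least $(2R+1)J$ for every such $m$.

Split the first $(2R+1)J$ of these dates into groups of size $J$. For each group, set

$$
w=\sum_tc_tZ_t,\qquad c_t=(Jv_{mt}|\psi_m|)^{-1}.
$$

Given $(v_{mt})_t$, the groups are independent, and $w=\bar\psi_m+U+f_w+\epsilon_w$. Here $U$ is centred with covariance at most $CI/(Ju^2)$, and $|\epsilon_w|\le1/p$. The vector $f_w$ lies in the range of $\Pi$, and Lemma A.2(i) gives

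$$
\mathbb E|f_w|\le C\|\widehat P-P\|\,(u+\sqrt{pL})/u\le\Theta\eta.
$$

For a fixed $u$-regular window,

$$
\langle Z,w\rangle-\langle Z^0,\bar\psi_m\rangle=\langle Z-Z^0,\bar\psi_m\rangle+\langle Z,U\rangle+\langle\Pi Z,f_w\rangle+\langle Z,\epsilon_w\rangle.
$$

The second term has standard deviation at most $C\Theta\sqrt p/(u\sqrt J)\le C\Theta\eta^2u$. The others have absolute mean at most $C\Theta^2\eta u$. So the error is at most $u/\Theta$ with probability at least $0.9$. The error of the median exceeds $u/\Theta$ with probability at most $e^{-cR}$.

Since $u\le p$ and $R\ge\log^2p$, we have $\#\mathcal N_2\,e^{-cR}\le\delta^2u^{-\alpha}$. Now use (A.2) and Markov's inequality. For all samples outside a set of probability $C\delta$, and outside an event of $\mathbb P_*$-probability $C\delta u^{-\alpha}$, a $u$-moderate current window satisfies

$$
\max_{m\in\mathcal N_2}|g_m(Z)-\langle Z^0,\bar\psi_m\rangle|\le2u/\Theta. \tag{A.8}
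$$

The factor two allows for rounding the $c_t$ to $\mathcal G$. Indeed, $\max_t|Z_t|\le p^2$ with probability at least $1-\delta$, and rounding then moves each $w$ by at most $p^{-2}$.

**Step 2: its regret.** Let $\beta_m$ be $b_m/|\psi_m|$ rounded to $\mathcal G$ if $m\in K_1$, and zero otherwise. If $\mathcal N_2$ is empty, use the zero forecast.

In case (Q) of Lemma A.3, (A.8) gives $|\widehat\mu^\xi|\le C\delta u$. In case (S), $g_j(Z)=v_m\langle\psi_m,\bar\psi_j\rangle+O(u/\Theta)$. By (A.1), $|\langle\bar\psi_m,\bar\psi_j\rangle|\le1-c$ for $j\ne m$, so $\hat\jmath=m$.

In both cases $|\widehat\mu^\xi-\mu^0|\le C\delta u$. By Lemma A.2(ii), this candidate satisfies (4). By Step 5 of Section A.1, its regret is at most $C\delta$. In particular, its risk is at most $Cu^{-\alpha}$.

**Step 3: selection.** The set $\mathcal H$ of candidates does not depend on $\mathcal I_2$, and

$$
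\ell:=\log(2\#\mathcal H/\delta)\le C\delta_3^{-3}RJ\log p\le\delta^2Nu^{-\alpha}.
$$

Let $q(\phi)$ be the error probability for the jittered outcome, and $\widehat q(\phi)$ its empirical version on $\mathcal I_2$. By Lemma A.1(iii), $|q(\phi)-\mathrm{Risk}(\phi)|\le C\delta u^{-\alpha}$. By Bernstein's inequality, with probability at least $1-\delta$, all candidates satisfy

$$
|\widehat q-q|\le\sqrt{2q\ell/N}+\ell/N\le\delta q+2\delta u^{-\alpha}.
$$

The minimiser of $\widehat q$ therefore has risk at most $C\delta u^{-\alpha}$ above that of the candidate in Step 2. ∎

### A.3 Proof of Theorem 2

It suffices to treat $r=0$ and $i=1$. For $r>0$, use the construction on half of the series and put a fixed, independent factor model on the rest.

**The models.** Let $m=p-2$ and draw $\omega$ uniformly from $\{\pm m^{-1/2}\}^m$. Let $s_{1t},\dots,s_{4t}$ and the coordinates of $\zeta_t\in\mathbb R^m$ be Student $t_\alpha$. Let $g_t\sim N(0,I_m)$, with all variables independent. Put

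$$
T_t=s_{1t}+s_{2t},\quad T'_t=s_{3t}+s_{4t},\quad \Delta_t=s_{1t}-s_{2t},\quad \Delta'_t=s_{3t}-s_{4t},
$$

and define

$$
X_{2t}=T_t+T'_t,\qquad (X_{3t},\dots,X_{pt})^\top=\Delta_t\omega+g_t+\zeta_t,\qquad X_{1,t+1}=\begin{cases}T_t,&\vartheta=0,\\ T'_t,&\vartheta=1.\end{cases}
$$

The shocks are $s_{1t}$, $s_{2t}$, $T'_t$ and the coordinates of $g_t+\zeta_t$. Regarding $\omega$ as a vector in $\mathbb R^p$, their impacts are $e_2+\omega$, $e_2-\omega$, $e_2$ and $e_3,\dots,e_p$. Assumptions 1–3 hold for large $M$, and $\mathrm{Risk}^o=0$.

The forecaster sees at most $2n+1$ complete i.i.d. dates $(X_{1,t+1},X_{2t},\dots,X_{pt})$, together with the current predictors. We also reveal all the $\zeta_t$, so that $V_t=\Delta_t\omega+g_t$ is observed. Given $(T_t,T'_t,|\Delta_t|,\Delta'_t)$, the sign of $\Delta_t$ is uniform.

We will find an event $\mathcal E$ for the current shocks with $\mathbb P(\mathcal E)\ge cu^{-\alpha}$. Given $\mathcal E$, every alarm will err with probability at least $1/2-o(1)$, averaged over the prior. For some model, $\mathbb P_*(\text{error}\mid\mathcal E)$ then exceeds $1/4$ with probability at least $1/4$, which proves the theorem. By passing to subsequences, we may treat two cases separately.

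**Case 1: $u\ge n^{1/\alpha}$.** Here $n^{4/\alpha}=o(p)$. Let $\vartheta$ be uniform, and take

$$
\mathcal E=\{T'>2u,\ |s_1|\le1,\ |s_2|\le1\}.
$$

On $\mathcal E$, the exceedance occurs exactly when $\vartheta=1$.

Truncating at a large multiple of $n^{1/\alpha}$ shows that $\sum_t\Delta_t^4=O_P(n^{4/\alpha})$, including the current date. Apply Lemma A.5(i) with $\bar\omega=0$, conditionally on all $(T_t,T'_t,|\Delta_t|)$, and then Pinsker's inequality. Deleting all the terms $\Delta_t\omega$ changes the law of the observations by $o(1)$ in total variation.

After deletion, that law does not depend on $\vartheta$, since $T_t$ and $T'_t$ are exchangeable on the complete dates. This proves the claim.

**Case 2: $u<n^{1/\alpha}$.** Here $\varrho:=nu^{4-\alpha}/p\to0$. Fix $\vartheta=0$ and let

$$
\mathcal E_0=\{2u<T<3u,\ |T'|\le1,\ |\Delta|\le4u,\ |\Delta'|\le4u\}.
$$

Let $\mathcal E_1$ be the same event with $T$ and $T'$ interchanged, and put $\mathcal E=\mathcal E_0\cup\mathcal E_1$. The two events have equal probability, at least $cu^{-\alpha}$. They give $X^*_{20}$ the same conditional law. The exceedance occurs on $\mathcal E_0$ and not on $\mathcal E_1$.

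It therefore suffices to prove the following, uniformly in $0\le d\le4u$. Replacing the current vector $\pm d\omega+g$ by pure noise changes its joint law with the complete dates by $o(1)$.

Let $\mathcal A$ reveal all $(T_t,T'_t,|\Delta_t|)$ on the complete dates. Let it also reveal $(\Delta_t,V_t)$ whenever $|\Delta_t|>4u$. Since $\sum_t\Delta_t^2\,\mathbb I\{|\Delta_t|>4u\}=O_P(nu^{2-\alpha})$, Lemma A.5(ii) shows that the posterior of $\omega$ is a product law whose mean satisfies

$$
|\bar\omega|^2=O_P(\varrho/u^2).
$$

Let $V^-$ collect the unrevealed $V_t$. Append $h=\lceil nu^{-\alpha}\rceil$ copies $V_1^*,\dots,V_h^*$ of the current vector, independent given $\omega$. For this collection, the sum of fourth powers in Lemma A.5(i) is

$$
\Sigma=\sum_t\Delta_t^4\,\mathbb I\{|\Delta_t|\le4u\}+hd^4=O_P(nu^{4-\alpha}).
$$

Kullback–Leibler divergence from a product measure is superadditive. With the chain rule and Lemma A.5(i), this gives

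$$
\mathbb E\big[\mathrm{KL}\{\mathrm{Law}(V_1^*\mid\mathcal A,V^-)\,\|\,N(0,I)\}\,\big|\,\mathcal A\big]\le\frac{\Sigma|\bar\omega|^4+2\Sigma/m}{h}=O_P(\varrho^2+\varrho)
$$

on the event $\Sigma\le m/4$, whose probability tends to one. Pinsker's inequality completes the proof. ∎

**Proofs of the remarks.** For Remark 4.1, the variable $X_{1,t+1}-X_{2t}/2=\pm(T_t-T'_t)/2$ is uncorrelated with $X_{2t}$ and $\Delta_t$. So $X_t$ is a VAR(1) with transition matrix $e_1e_2^\top/2$ and white noise innovations. Given $(\omega,\vartheta)$, raise the alarm when $X_{2t}>u$ and $|\omega^\top X_t|$ is above $u/2$ (if $\vartheta=0$) or below it (if $\vartheta=1$). An error requires some $|s_{jt}|\ge u/4$. It also requires either that this shock lies within $o(u)$ of $u$, or that an independent term of bounded variance exceeds $\sqrt u$. This has probability $o(u^{-\alpha})$.

For Remark 4.2, take $m=p-1$, $X_{1,t+1}=s_{1t}$ and $(X_{2t},\dots,X_{pt})^\top=s_{1t}\omega+g_t+\zeta_t$. By Lemma A.5(ii), $|\bar\omega|^2=O_P(n/p)$. Fix a current value $s$. The calculation in Lemma A.5 bounds the $\chi^2$ divergence of $s\omega+g$ from $g$ by $\exp\{s^2|\bar\omega|^2+s^4/(2m)\}-1$, which is $o_P(1)$.

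For Remark 4.3, repeat Case 1 with $\sum_t\Delta_t^4=O_P(n)$.

#### A.3.1 Preliminary result for Theorem 2

**Lemma A.5.** *Let $g_t$ be i.i.d. $N(0,I_m)$, and let $d_t$ be finitely many fixed numbers.*

*(i) Let $\omega$ have independent coordinates in $\{\pm m^{-1/2}\}$ and mean $\bar\omega$. Let $\sigma_t$ be independent uniform signs. If $\Sigma=\sum d_t^4\le m/4$, the Kullback–Leibler divergence of $(\sigma_td_t\omega+g_t)_t$ from $(g_t)_t$ is at most $\Sigma|\bar\omega|^4+2\Sigma/m$.*

*(ii) If $\omega$ is uniform, its posterior given $(d_t\omega+g_t)_t$ is a product law. The posterior mean satisfies $\mathbb E|\bar\omega|^2\le2\sum d_t^2/m$.*

*Proof.* For (i), let $\omega'$ be an independent copy of $\omega$. Then

$$
1+\chi^2=\mathbb E\prod_t\cosh(d_t^2\langle\omega,\omega'\rangle)\le\mathbb E\exp(\Sigma\langle\omega,\omega'\rangle^2/2).
$$

By Hoeffding's lemma, $\langle\omega,\omega'\rangle-|\bar\omega|^2$ is sub-Gaussian with variance proxy $1/m$. The right side is therefore at most $\exp(\Sigma|\bar\omega|^4)(1-2\Sigma/m)^{-1/2}$. Now use $\mathrm{KL}\le\log(1+\chi^2)$.

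For (ii), the likelihood factorises over coordinates. Put $a=\sum d_t^2/m$ and let $z$ be standard normal. Each $m\bar\omega_j^2$ has the law of $\tanh^2(a+\sqrt a\,z)$. Its mean is at most $1\wedge(a+a^2)\le2a$. ∎
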